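# A short convergence proof for a corrected Levenberg-Marquardt method for the absolute value equation associated with second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Yao, Yang and Chen proposed a smoothing Levenberg-Marquardt method for the absolute value equation $Ax-|x|=b$ associated with the second-order cone. Their main theorem asserts that the accumulation points of an infinite run are stationary, and that the run converges to the solution when $\sigma_{\min}(A)>1$. We show by an example that both assertions are false as printed. We then prove both, with no added hypothesis, after deleting one factor from the update of the smoothing parameter. The proof is short and rests on a single monotone quantity. It also covers the original algorithm unless the iterates accumulate at a nonsmooth point that is not a solution. Finally, the printed conclusions hold for the original algorithm whenever $\sigma_{\min}(A)\ge 3$, and no smaller constant works for all admissible parameters.

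*2020 Mathematics Subject Classification.* 65K10, 90C33.

*Key words and phrases.* Absolute value equation, second-order cone, Levenberg-Marquardt method, smoothing, global convergence.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for $x\in\mathbb R^n$ with
$$Ax-|x|=b. \tag{1}$$
In the standard equation (AVE), $|x|$ is taken componentwise. In the equation associated with the second-order cone (SOCAVE), which is our subject, it is taken in the Jordan algebra of that cone.

On the theoretical side, the condition $\sigma_{\min}(A)>1$ gives unique solvability of the AVE [10] and of the SOCAVE [11]. Error bounds for the AVE are studied in [16]. On the algorithmic side, the SOCAVE has been treated by a generalized Newton method [8] and a smoothing Newton method [12]. Iqbal, Iqbal and Arif [9] applied the Levenberg-Marquardt method to the AVE.

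Miao, Yao, Yang and Chen [13] carried the last method over to the SOCAVE. They replace $|x|$ by a smooth function with a parameter $\rho>0$ and perform an Armijo line search on half the squared residual, $\Psi$. For an infinite sequence of iterates, their main result [13, Theorem 3.2] makes two assertions.

- **(I)** Every accumulation point is stationary for $\Psi$.
- **(II)** If $\sigma_{\min}(A)>1$, the iterates converge to the solution of (1).

Our aim is a simpler proof. However, **the theorem cannot be proved exactly as printed, because it is false.** After a line search with step size $\alpha_k$, the original algorithm sets
$$\rho_{k+1}=\alpha_k\rho_k. \tag{O}$$
Short steps can therefore remove the smoothing while the residual is still large. We correct this by deleting the factor $\alpha_k$:
$$\rho_{k+1}=\rho_k. \tag{C}$$
The rest of the algorithm is unchanged, including the reduction of $\rho$ after a successful full step. Our results are as follows.

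- With rule (C), assertions (I) and (II) hold in full, for every starting point and all parameters allowed in [13] (Theorem 3.2).
- With rule (O), the same proof gives (I) and (II) unless the iterates accumulate at a nonsmooth point with nonzero residual (Theorem 3.2).
- With rule (O), this exception does occur for each value of $\sigma_{\min}(A)$ in $(1,3)$, for suitable data, parameters and starting point (Theorem 4.1). It never occurs when $\sigma_{\min}(A)\ge3$ (Theorem 4.2).

We know of no other proof or correction of the theorem. The argument in [13] uses a solvability theorem from [11], a nonsingularity theorem from [12], a local error bound, upper and lower estimates of the search directions, and the convergence theorem for gradient-related directions [3, Proposition 1.2.1]. We import none of these. Apart from elementary analysis, we quote only the Jacobian formula that is needed to state the algorithm. The simplification comes from the quantity
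$$\text{norm of the smoothed residual}\;+\;\rho,$$
which never increases and, when $\sigma_{\min}(A)>1$, controls the distance to the solution globally.

Several of the ideas have earlier sources.

- Combining a full-step test with a line search, and asking whether the test succeeds infinitely often, comes from [15, 7].
- The continuity argument for the Armijo rule is classical; see Polak [14].
- Holding the smoothing parameter fixed until the residual has dropped is a device of smoothing Newton methods [6].
- Adding a multiple of that parameter to restore monotonicity is used, for example, in [4].
- Line search methods are known to stall at nonsmooth points in other settings [1].
- The constant $3$ also occurs in the condition $\|A^{-1}\|<1/3$ for the semismooth Newton method for the AVE [2].

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\sigma_{\min}$ is the smallest singular value, and $e=(1,0,\dots,0)^T$. Section 2 treats the smoothing function, Section 3 contains the convergence proof, and Section 4 examines rule (O).

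## 2. Preliminaries

For $n\ge2$, a vector $x=(\xi,\eta)\in\mathbb R\times\mathbb R^{n-1}$ has the spectral decomposition $x=\lambda_1u_1+\lambda_2u_2$, where
$$\lambda_i=\xi+(-1)^i\|\eta\|,\qquad u_i=\tfrac12\big(1,(-1)^i\nu\big).$$
Here $\nu=\eta/\|\eta\|$ if $\eta\neq0$, and $\nu$ is any unit vector otherwise. The vectors $\sqrt2u_1,\sqrt2u_2$ are orthonormal. A function $f:\mathbb R\to\mathbb R$ induces the map
$$f^{\rm soc}(x)=f(\lambda_1)u_1+f(\lambda_2)u_2,$$
and $|x|$ is the case $f(t)=|t|$. For $n=1$ we put $\lambda_1=\lambda_2=x$ and $f^{\rm soc}=f$.

By [5, Proposition 4], $f^{\rm soc}$ is differentiable at $x$ if $f$ is differentiable at $\lambda_1$ and $\lambda_2$. The Jacobian given there can be written as
$$(f^{\rm soc})'(x)=\kappa I+2\sum_{i=1}^2\big(f'(\lambda_i)-\kappa\big)u_iu_i^T, \tag{2}$$
where $\kappa=\frac{f(\lambda_2)-f(\lambda_1)}{\lambda_2-\lambda_1}$ if $\eta\ne0$, and $\kappa=f'(\xi)$ if $\eta=0$.

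Fix $p>1$ and let $\phi(\rho,t)=(|\rho|^p+|t|^p)^{1/p}$. This function is $1$-Lipschitz in each variable and continuously differentiable away from $(0,0)$. We write $w=(x,\rho)\in\mathbb R^n\times[0,\infty)$ for the object denoted by $x(\rho)$ in [13], and define
$$\Phi(w)=\phi(\rho,\cdot)^{\rm soc}(x),\qquad H(w)=Ax-\Phi(w)-b,\qquad \Psi(w)=\tfrac12\|H(w)\|^2 .$$
Thus (1) reads $H(x,0)=0$. As in [13], derivatives are taken with respect to $x$, and $w+v$ means $(x+v,\rho)$.

We call $w$ a *kink* if $\rho=0$ and $\lambda_1\lambda_2=0$. The kinks form a closed set. A kink with $H(w)\neq0$ is called a *trap*.

**Lemma 2.1.**

(a) *Away from the kinks, $\Phi'(w)$ exists, is continuous in $w$, and satisfies $\|\Phi'(w)\|\le1$.*

(b) *For all $x,y\in\mathbb R^n$ and $\rho,\rho'\ge0$, we have $\|\Phi(x,\rho)-\Phi(y,\rho')\|\le\|x-y\|+|\rho-\rho'|$.*

*Proof.* The case $n=1$ is immediate, so let $n\geq2$.

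(a) Take $f=\phi(\rho,\cdot)$ in (2). The matrix is symmetric, and its eigenvalues are among $f'(\lambda_1)$, $f'(\lambda_2)$ and $\kappa$, all of which lie in $[-1,1]$. Continuity is clear where $\eta\ne0$. As we approach a non-kink with $\eta=0$, these three numbers have a common limit by the mean value theorem. The sum in (2) then tends to zero, which gives continuity there too.

(b) By (a), $\Phi(\cdot,\rho)$ is $1$-Lipschitz for $\rho>0$, and hence for $\rho=0$ by passing to the limit. Replacing $\rho$ by $\rho'$ changes the coefficient of each $u_i$ by at most $|\rho-\rho'|$. It therefore changes $\Phi$ by at most $|\rho-\rho'|$ in norm. □

Away from the kinks we put $J(w)=A-\Phi'(w)$, so that $\nabla\Psi=J^TH$. A point is *stationary* if $\nabla\Psi$ exists and vanishes there. Every zero $w$ of $H$ is stationary, even at a kink, since $\Psi(w+v)=O(\|v\|^2)$ by Lemma 2.1(b).

## 3. Levenberg-Marquardt method

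Fix $\beta,\varrho\in(0,1)$, $\gamma\in[1,2]$ and $\sigma\in(0,\frac12)$. At a non-kink $w$ with $H(w)\ne0$, define
$$\mu=\|H\|^\gamma,\qquad d=-(J^TJ+\mu I)^{-1}J^TH, \tag{3}$$
$$q=-\nabla\Psi^Td=\|Jd\|^2+\mu\|d\|^2. \tag{4}$$
These are continuous functions of $w$, and $q(w)>0$ whenever $\nabla\Psi(w)\ne0$. A subscript $k$ denotes evaluation at $w_k=(x_k,\rho_k)$.

**Algorithm 3.1.**

**Step 0.** Take $x_0\in\mathbb R^n$, $\rho_0>0$ and $k=0$.

**Step 1.** Stop if $H_k=0$.

**Step 2.** If
$$\|H(w_k+d_k)\|\le\varrho\|H_k\|, \tag{5}$$
put $x_{k+1}=x_k+d_k$ and $\rho_{k+1}=\frac{\mu_k}{1+\mu_k}\rho_k$, and skip Step 3.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\Psi(w_k+\alpha d_k)\le\Psi(w_k)-\sigma\alpha q_k. \tag{6}$$
Put $x_{k+1}=x_k+\alpha_kd_k$ and choose $\rho_{k+1}\in(0,\rho_k]$.

**Step 4.** Increase $k$ by one and return to Step 1.

With rule (O) in Step 3, this is the algorithm of [13]. With rule (C), it is the corrected algorithm. The line search terminates because either $q_k>0$ or $d_k=0$. Like [13], we consider runs that do not stop.

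We begin with a global error bound.

**Theorem 3.1.** *Let $\delta:=\sigma_{\min}(A)-1>0$. Then (1) has a unique solution $x^*$, and*
$$\delta\|x-x^*\|\le\|H(x,\rho)\|+\rho\qquad\text{for all }x\in\mathbb R^n,\ \rho\ge0. \tag{7}$$
*Moreover, $\sigma_{\min}(J(w))\ge\delta$ away from the kinks.*

*Proof.* By Lemma 2.1(b), the map $x\mapsto A^{-1}(|x|+b)$ is a contraction, so it has a unique fixed point $x^*$. The same lemma gives
$$\|H(x,\rho)\|\ge\|A(x-x^*)\|-\|\Phi(x,\rho)-\Phi(x^*,0)\|\ge\delta\|x-x^*\|-\rho .$$
The last claim follows from $\|\Phi'\|\le1$. □

**Theorem 3.2.** *Let $\{w_k\}$ be an infinite sequence produced by Algorithm 3.1.*

(a) *Every accumulation point that is not a trap is stationary.*

(b) *If $\sigma_{\min}(A)>1$, then $\{w_k\}$ is bounded, and it converges to $(x^*,0)$ unless all its accumulation points are traps.*

(c) *Under rule (C), no accumulation point is a trap. Hence (I) and (II) hold without exception.*

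*Proof.* Put $r_k=\|H_k\|$ and $r_k^+=\|H(x_{k+1},\rho_k)\|$. Each of (5) and (6) gives $r_k^+\le r_k$. Since $\rho_{k+1}\le\rho_k$, Lemma 2.1(b) yields
$$r_{k+1}+\rho_{k+1}\;\le\; r_k^++\rho_k\;\le\; r_k+\rho_k. \tag{8}$$
The sequence $\rho_k$ decreases to some $\bar\rho\geq 0$, so (8) shows that $r_k$ and $r_k^+$ have a common limit $\bar r$. Every accumulation point $\bar w$ has parameter $\bar\rho$ and satisfies $\|H(\bar w)\|=\bar r$.

If $\bar r>0$, then $r_k^+/r_k\to1$, so Step 3 is used for all large $k$. Under rule (C), $\rho_k$ is then eventually constant and $\bar\rho>0$. This excludes traps, so (c) will follow from (a) and (b).

(a) Let a subsequence converge to a point $\bar w$ that is neither a trap nor stationary. Then $\bar r>0$, the point $\bar w$ is not a kink, and $q(\bar w)>0$. Since $\sigma<1$, there is an integer $m\geq0$ such that
$$\Psi\big(w+\beta^md(w)\big)<\Psi(w)-\sigma\beta^mq(w)$$
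at $w=\bar w$. By continuity, this also holds near $\bar w$. Far along the subsequence we therefore have $\alpha_k\ge\beta^m$, and (6) gives
$$\tfrac12\big(r_k^2-(r_k^+)^2\big)\ge\sigma\beta^mq_k\longrightarrow\sigma\beta^mq(\bar w)>0 .$$
The left side tends to $0$, a contradiction.

(b) By (7) and (8), the sequence is bounded. Let a subsequence converge to a point $\bar w$ that is not a trap. If $\bar w$ is a kink, then $H(\bar w)=0$ by definition. Otherwise $J(\bar w)^TH(\bar w)=0$ by (a), and $J(\bar w)$ is invertible. In both cases $\bar r=0$, and hence $\mu_k\to0$.

Suppose that $\bar\rho>0$. Write $d_k=-M_kH_k$, where $M_k=(J_k^TJ_k+\mu_kI)^{-1}J_k^T$. Along the subsequence, $M_k\to J(\bar w)^{-1}$ and $d_k\to0$. Therefore the bracket in
$$H(w_k+d_k)=\Big[I-\int_0^1J(w_k+td_k)\,dt\;M_k\Big]H_k$$
tends to zero. Far along the subsequence (5) thus holds, and $\rho_{k+1}\le\mu_k\rho_0\to0$, a contradiction. Hence $\bar\rho=0$, and (7) gives $\delta\|x_k-x^*\|\le r_k+\rho_k\to0$. □

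**Remark 1.**

**(a)** The proof in [13] applies [3, Proposition 1.2.1], which concerns one fixed continuously differentiable function. The functions $\Psi(\cdot,\rho_k)$ vary with $k$, and their limit need not be differentiable at a trap. Section 4 shows that this gap cannot be filled.

**(b)** If the algorithm stops at Step 1 and $\delta>0$, then (7) gives $\|x_k-x^*\|\le\rho_k/\delta$.

**(c)** For a product of $\ell$ second-order cones, call $w$ a kink if one of its blocks is. Applying Lemma 2.1 blockwise replaces $|\rho-\rho'|$ by $\sqrt\ell\,|\rho-\rho'|$. The proofs above then apply with $\|H\|+\sqrt\ell\,\rho$ in place of $\|H\|+\rho$.

## 4. The original update rule

This section is not needed for Theorem 3.2. We first show that traps are a real obstruction under rule (O). In the example, every trial step that goes well past a kink is rejected, and the accepted steps add up to exactly the distance to the kink.

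**Theorem 4.1.** *Let $n\ge1$, $p>1$ and $1<a<3$. Put $c=(a+1)^2/a$, $A=aI$ and $b=ce$. Take $\gamma=1$, $\varrho=\frac12$, and any $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$ with*
$$a-1+5\beta<\sigma(a+1). \tag{9}$$
*For some starting point, Algorithm 3.1 with rule (O) produces an infinite sequence with $\nabla\Psi(w_k)\ne0$ for all $k$ and $w_k\to(0,0)$. The limit is neither stationary nor a solution of (1).*

Such parameters exist because $a-1<(a+1)/2$. One instance is $a=1.1$, $\sigma=0.4$, $\beta=0.1$.

*Proof.* Note that $c>4$, that $\sigma(a+1)<\min\{a,2\}$, and that (9) forces $\beta<\frac15$. On the line $\mathbb Re$, the vector $H$ is a multiple of $e$ and $J$ is a multiple of $I$. The iteration therefore stays on this line, and we may work with scalars:
$$H(x,\rho)=ax-\phi(\rho,x)-c .$$

*One iteration.* Let $\varepsilon=\beta^m$ and $T=[\frac23,2]$. Consider the points $w=(x,\rho)$ with
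$$x=-\tau\varepsilon,\qquad \tau\in T,\qquad 0<\rho\le\varepsilon^2 .$$
Put $r=-H(w)$, so that $r>c$. As $m\to\infty$ we have, uniformly in $\tau$ and $\rho$,
$$r\to c,\qquad J=a+\Big(\frac{|x|}{\phi(\rho,x)}\Big)^{p-1}\to a+1,\qquad d=\frac{Jr}{J^2+r}\to1 .$$
For a trial step $s=\alpha d$, let $\theta=(H(w+s)-H(w))/s$, which lies in $[a-1,a+1]$. Since $\Psi(w+s)=\frac12(r-\theta s)^2$ and $q=rJd$, the Armijo test (6) reads
$$\theta\Big(1-\frac{\theta s}{2r}\Big)\ge\sigma J. \tag{10}$$
For all large $m$ we have $\frac23\le d\le\frac43$ and the following three facts.

1. *Every $\alpha\ge\varepsilon/\beta$ is rejected.* From $\phi(\rho,x+s)\ge s-|x|$ and $\phi(\rho,x)\le|x|+\rho$ we obtain
$$\theta\le a-1+\frac{2|x|+\rho}{s}\le a-1+\frac{(4+\varepsilon)\beta}{d}\le a-1+5\beta<\sigma J .$$

2. *Test (5) fails.* For $\alpha=1$, the last estimate gives $\theta d\le(a-1+5\beta)d<2<r/2$. Hence $|H(w+d)|=r-\theta d>r/2$.

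3. *The step size $\alpha=\varepsilon$ is accepted.* Here $s\le2|x|$, so $|x+s|\le|x|$ and $\theta\ge a$. The left side of (10) is at least $a-o(1)$, while $\sigma J\le\sigma(a+1)<a$.

Fix $N\ge2$ such that all this holds for $m\ge N$. One iteration then sends $w$ to $(x+\varepsilon d,\varepsilon\rho)$.

*The starting point.* Put $\varepsilon_k=\beta^{N+k}$, $\rho_0=\varepsilon_0^2$ and $\rho_{k+1}=\varepsilon_k\rho_k$. Since $\varepsilon_k\le\beta^2$, induction gives $\rho_k\le\varepsilon_k^2$. For $\tau\in T$, one iteration thus sends $(-\tau\varepsilon_k,\rho_k)$ to $(-g_k(\tau)\varepsilon_{k+1},\rho_{k+1})$, where
$$g_k(\tau)=\frac{\tau-d(-\tau\varepsilon_k,\rho_k)}{\beta}.$$
The function $g_k$ is continuous, with $g_k(\frac23)\le0$ and $g_k(2)>2$. Hence $g_k(T)\supseteq T$.

Let $T_k$ be the set of $\tau_0\in T$ for which the recursion $\tau_{j+1}=g_j(\tau_j)$ gives $\tau_1,\dots,\tau_k\in T$. These sets are compact and nested, and taking successive preimages shows that each is nonempty. Choose $\tau_0$ in their intersection and start at $(-\tau_0\varepsilon_0,\rho_0)$. Then
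$$w_k=(-\tau_k\varepsilon_k,\rho_k)\to(0,0),\qquad \nabla\Psi(w_k)=J_kH_k<0\quad\text{for all }k .$$

Finally, $H(0,0)=-c\ne0$. The left and right derivatives of $\Psi(\cdot,0)$ at $0$ are $-c(a+1)$ and $-c(a-1)$. Both are negative, so the limit is not stationary. □

The range $a<3$ cannot be enlarged.

**Theorem 4.2.** *If $\sigma_{\min}(A)\ge3$, every infinite sequence produced by Algorithm 3.1 converges to $(x^*,0)$. In particular, the conclusions of (I) and (II) then hold under rule (O).*

*Proof.* We show that the step sizes are bounded away from zero. Let $\delta=\sigma_{\min}(A)-1\ge2$ and $L=\|A\|+1$. At an iterate $w$, put
$$D=\Phi'(w),\qquad y=-H(w),\qquad z=J^{-T}d .$$
Then $J=A-D$ and $d=(A-D)^Tz$, and (3) says that $y=Jd+\mu z$. Factoring two differences of squares and using $\|D\|\le1$, we obtain
$$\begin{aligned}
y^T(A+D)d&=\big(\|Ad\|^2-\|Dd\|^2\big)+\mu\big(\|A^Tz\|^2-\|D^Tz\|^2\big)\\
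&\ge\delta\|d\|\,\|Jd\|+\mu\delta\|z\|\,\|d\|\;\ge\;2\|y\|\,\|d\| .
\end{aligned}$$
Adding $y^T(A-D)d=q$ gives $y^TAd\ge\frac12q+\|y\|\,\|d\|$.

Let $\Delta=H(w+\alpha d)-H(w)$. By Lemma 2.1(b),
$$y^T\Delta\ge\alpha\big(y^TAd-\|y\|\,\|d\|\big)\ge\tfrac12\alpha q,\qquad \|\Delta\|\le L\alpha\|d\| .$$
Since $q\ge\delta^2\|d\|^2$ by (4), it follows that
$$\Psi(w+\alpha d)-\Psi(w)=-y^T\Delta+\tfrac12\|\Delta\|^2\le-\tfrac12\alpha q\Big(1-\frac{\alpha L^2}{\delta^2}\Big).$$
Thus (6) holds whenever $\alpha\le(1-2\sigma)\delta^2/L^2$, and so $\alpha_k\ge\beta(1-2\sigma)\delta^2/L^2$.

We now use the notation from the proof of Theorem 3.2. Suppose that $\bar r>0$. Then Step 3 is used for all large $k$, and (6) gives $q_k\to0$. Hence $d_k\to0$, and the identity $y=Jd+\mu z$ gives
$$r_k\le(L+\mu_k/\delta)\|d_k\|\to0,$$
a contradiction. So $\bar r=0$, no accumulation point is a trap, and Theorem 3.2(b) applies. □

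**Remark 2.**

**(a)** Passing to Clarke stationarity does not rescue (I). For $n=1$, the Clarke subdifferential of $\Psi(\cdot,0)$ at the limit in Theorem 4.1 is $[-c(a+1),-c(a-1)]$, which does not contain $0$.

**(b)** The constant $3$ is optimal for a statement that, like [13, Theorem 3.2], covers all admissible parameters and starting points. Our example uses a specially chosen starting point, and (9) excludes the values $\beta=0.5$, $\sigma=0.2$ used in the experiments of [13]. It does not contradict those numerical results.
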